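# Ranked Truncation of the GLMB Filter: A Stability Threshold and a Sharp Error Exponent for Kinematic Models with Poisson Birth

Claude

*Autonomous unpublished manuscript*

***Abstract*—The generalized labeled multi-Bernoulli (GLMB) conjugate prior solves the Bayes multi-target recursion in closed form, but the solution must be truncated. We study the error over an unbounded horizon when the $K$ heaviest components are kept at each scan and duplicates are then merged. The data follow the model, and the survival and detection probabilities $p_S,p_D\in(0,1)$ are constant. If $p_S(1-p_D)<1-p_S$, the mean $L_1$ error is at most $\exp(-(\alpha-o(1))\log K/\log\log K)$ uniformly in time, where $e^\alpha=1+(1-p_S)/(p_Sp_D)$. This holds for arbitrary single-target models, with labeled Poisson or multi-Bernoulli birth. For linear Gaussian kinematic models with labeled Poisson birth, the exponent is exact. If the inequality is reversed, the mean error tends to its maximum value 2 for every $K$, provided that birth is labeled Poisson, the likelihood is positive, some region is free of clutter, and label indices are consulted last in breaking ties. The model used to introduce the GLMB filter lies on this unstable side. Discounting missed detections in the ranking restores the time-uniform bound for all $p_S$ and $p_D$.**

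***Index Terms*—Random sets, Conjugate prior, Multi-target Bayes filter, Ranked assignment, Filter stability**

## I. INTRODUCTION

This paper asks whether a truncated GLMB filter remains close to the Bayes multi-target filter. Vo and Vo [1], [2] showed that the GLMB family is closed under the multi-target prediction and update of [3]. They made the recursion tractable by retaining only the heaviest components, found with Murty's algorithm [4]. Pruning by weight also underlies multiple hypothesis tracking [5]. Three features make its long-run effect hard to assess:

- accumulation: each truncation acts on a density that is already inexact,
- loss of support: a discarded hypothesis has weight zero, whatever later measurements suggest,
- label symmetry: many components can describe the same tracks under different labels.

Vo, Vo and Phung [6] computed the $L_1$ error of a single truncation and showed that keeping the heaviest components minimizes it. Later implementations rest on this result [7], [8], and a related one-step bound for beam search appears in [10]. Time-uniform guarantees are known for approximations of Bernoulli and PHD filters [11], for certain truncated state space models [12], and for projected filters of mixing finite-state chains [13]. To our knowledge, neither a time-uniform guarantee nor a divergence theorem has been published for ranked truncation of the GLMB filter.

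We prove both, for the filter that ranks all children of all components together and then merges duplicates. The survival and detection probabilities are constant throughout. The deciding question is whether a track is more likely to die than to survive undetected.

If it is less likely, then under labeled Poisson birth and the other conditions of Proposition 1, the filter diverges for every budget $K$. If it is more likely, the filter converges to the Bayes filter uniformly in time, with no mixing, compactness or observability assumption on the single-target model (Proposition 2). A change in the ranking rule extends this guarantee to all survival and detection probabilities. For linear Gaussian kinematic models with labeled Poisson birth, the error exponent is exact, and no rule holding $K$ hypotheses retains the true one with a better exponent (Proposition 3).

The convergence proof builds on Rouchon's observation that fidelity between filters is a submartingale [14], and on the principle of Boyen and Koller that contraction absorbs repeated approximation errors [13].

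## II. BACKGROUND

### A. Multi-Target Model

We use the standard time-invariant model [1], with no targets at time 0. Each target survives with probability $p_S$ and moves according to a Markov kernel $f$ on $\mathbb{R}^{n_x}$. It is detected with probability $p_D$, and then generates a measurement with density $g(z|x)$. Clutter is Poisson with intensity $\kappa$ and finite rate $\lambda_C$. We assume $p_S,p_D\in(0,1)$ and write

$$q_S=1-p_S,\qquad q_D=1-p_D,\qquad a=p_Sq_D,\qquad \alpha=\log\frac{1-a}{p_Sp_D}>0.$$

The targets born at time $k$ have label set $\{k\}\times I$ with probability $w_B(I)$, and independent states. For *labeled Poisson birth*, $w_B(\{1,\dots,j\})=e^{-\lambda_B}\lambda_B^j/j!$ and all newborn states have the same density $b$. For *labeled multi-Bernoulli birth*, finitely many indices appear independently with probabilities in $(0,1)$, each with its own density. In both cases, with $\lambda_B=\mathbb E|I|>0$,

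$$\mathbb E\,x^{|I|}\le e^{\lambda_B(x-1)}\qquad(x\ge0).\tag{1}$$

### B. Multi-Target Bayes Filter

A *track* at time $k$ consists of a label $(s,i)$ and, for each scan $s,\dots,k$, either a measurement or a miss. Its length is $k-s+1$. A *hypothesis* $h$ is a finite set of tracks with distinct labels and no shared measurement. It describes live targets only. The true hypothesis is denoted by $h_k^*$.

Given a scan $Z$, a child $h'$ of $h$ is formed by terminating some number $d$ of its tracks, extending the others, and adding newborn tracks with index set $I$. We call $(h,Z,h')$ a *transition*. Its density is

$$T_Z(h,h')=e^{-\lambda_C}\,w_B(I)\,q_S^{\,d}\,p_S^{|h|-d}\prod_{z\in Z\text{ unused by }h'}\kappa(z)\prod_{\tau\in h'}\psi(\tau).$$

Here $\psi(\tau)=q_D$ if $\tau$ is missed. If $\tau$ takes $z$, then $\psi(\tau)$ is $p_D$ times the predictive density of $z$ for that track. For a probability vector $v$ on hypotheses, $vT$ denotes the probability measure $v(h)T_Z(h,h')\delta Z$ on transitions, where $\delta Z$ indicates the set integral.

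Given all earlier scans and true hypotheses, $(Z_k,h_k^*)$ has density $T_Z(h^*_{k-1},h')$. Hence $w_k(h)=\mathbb P(h_k^*=h\mid Z_{1:k})$ satisfies

$$w_k(h')\propto\sum_h w_{k-1}(h)T_{Z_k}(h,h').\tag{2}$$

The Bayes filtering distribution is $\pi_k=\sum_hw_k(h)\pi^h$, where $\pi^h$ has the labels of $h$ and independent states drawn from the single-target posteriors. This is the GLMB recursion [1], [2], [7], with components that differ only in their dead tracks added together.

## III. RANKED TRUNCATION

### A. The Truncated Filter

**Definition:** Fix a budget $K$ and a discount $\beta\in(0,1]$, and let $\hat w_0=w_0$. At scan $k$, a *candidate* is a pair $(h,h')$ with positive *weight* $\hat w_{k-1}(h)T_{Z_k}(h,h')$. Its *score* is its weight times $\beta^m$, where $m$ is the number of tracks of $h$ that survive and are missed. The filter performs three steps.

1. Retain the $K$ candidates of highest score, or all of them if there are fewer. Ties are broken by a deterministic measurable rule.
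2. Add the weights of retained candidates that have the same child.
3. Normalize to obtain $\hat w_k$, and set $\hat\pi_k=\sum_h\hat w_k(h)\pi^h$.

A transition that is not retained is called *discarded*. Any recursion left without candidates restarts from the empty hypothesis.

*Remark:* The choice $\beta=1$ is ordinary truncation by weight, with the joint prediction and update of [7] and the selection across parents of [9]. Taking $\beta<1$ adds $\log(1/\beta)$ to the missed-detection costs of existing tracks in the assignment problem. The weight formula is unchanged.

*Remark:* Since both distributions mix the same components, $\|\hat\pi_k-\pi_k\|_1\le\|\hat w_k-w_k\|_1\le2$.

### B. Fidelity

The *fidelity* of two probability vectors is $\Phi(w,v)=\big(\sum_h\sqrt{w(h)v(h)}\big)^2$, and likewise for densities. Attaching the same transition kernel to both leaves the fidelity of the joint laws unchanged. We use the standard bounds

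$$\sum_hw(h)v(h)\le\Phi(w,v),\qquad \|w-v\|_1\le2\sqrt{1-\Phi(w,v)}.\tag{3}$$

The inequality $p\le2p'+2(\sqrt p-\sqrt{p'})^2$ also gives, for probability measures $P,P'$ and $0\le\chi\le1$,

$$\int\chi\,dP\le2\int\chi\,dP'+4\,(1-\Phi(P,P')).\tag{4}$$

## IV. LONG-RUN BEHAVIOR OF THE TRUNCATED RECURSION

### A. Divergence

Call two hypotheses *equivalent* if they give the same multiset of tracks once the index $i$ is erased from every label $(s,i)$. Under labeled Poisson birth, the single-target densities do not depend on these indices. The resulting label ambiguity is known; see for example [15]. We say that *indices are consulted last* if candidates of equal score are sorted first by a fixed ordering of the equivalence classes of their children.

**Proposition 1:** Suppose that birth is labeled Poisson, $g>0$, $\kappa$ vanishes on a set $U$ of positive Lebesgue measure, and indices are consulted last. If $\beta p_Sq_D>q_S$, then for every $K$ and $n$, $\hat w_k(|h|\le n)\to0$ in probability as $k\to\infty$. Moreover,

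$$\lim_{k\to\infty}\mathbb E\|\hat\pi_k-\pi_k\|_1=2.$$

*Proof:* Call the filter *locked* if it holds $K$ distinct, equivalent hypotheses of equal weight.

A candidate of maximal score terminates no track, since keeping that track as a miss would multiply the score by $\beta a/q_S>1$. Its child therefore determines its parent, so distinct candidates of maximal score never merge. Equivalent children also have the same value of $m$. Together with the tie rule, this gives a criterion: the filter is locked after a scan if at least $K$ candidates of maximal score have children equivalent to the first-ranked child.

*Locking is permanent.* In a locked filter, the first-ranked candidate has a counterpart of the same score for each of the $K$ parents, so the criterion holds again. From then on the number of tracks never decreases. A scan with $j$ measurements in $U$ forces at least $j$ tracks, and for every $j$ newborn targets produce infinitely many such scans almost surely. Thus the cardinality of a locked filter tends to infinity.

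*Small cardinality leads to locking.* Fix $n\ge1$, and let $\mathcal A_k$ be the event $\hat w_k(|h|\le n)\ge1/n$. On $\mathcal A_k$, some parent with at most $n$ tracks has weight at least $1/(nK)$.

Suppose that the next scan is empty. This parent has $K$ candidates in which all its tracks die and $0,\dots,K-1$ undetected targets are born. Their scores are bounded below by a positive number independent of $k$. Any candidate whose child has $j$ tracks has score at most $q_D^j$. Hence all retained hypotheses have at most $n'$ tracks, for some $n'$ independent of $k$.

Suppose that the following scan has at least $n'+K$ measurements in $U$. Every candidate assigns at least $K$ of them to newborn tracks. Permuting the indices of these tracks gives at least $K!\ge K$ candidates with equal scores and equivalent children, so the filter locks.

On $\{|h_k^*|\le N\}$, these two scans have conditional probability at least some $c>0$ independent of $k$. Therefore

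$$c\,\mathbb P(\mathcal A_k,\ |h_k^*|\le N,\ \text{unlocked at }k)\le\mathbb P(\text{first locked at }k+1\text{ or }k+2)\longrightarrow0.$$

Permanence gives $\mathbb P(\mathcal A_k,\text{ locked at }k)\to0$. Since $\mathbb E|h^*_k|\le\lambda_B/q_S$, letting $N\to\infty$ shows that $\mathbb P(\mathcal A_k)\to0$. As $n$ is arbitrary, this proves the first claim. The second follows from

$$\mathbb E\|\hat\pi_k-\pi_k\|_1\ge2\,\mathbb P(|h_k^*|\le n)-2\,\mathbb E\,\hat w_k(|h|\le n)$$

on letting $k\to\infty$ and then $n\to\infty$. ∎

### B. Time-Uniform Convergence

Write $\Lambda=\log K/\log\log K$. From here on, asymptotic notation refers to $K\to\infty$ with the model and $\beta$ fixed. The positive constants $c,C$ do not depend on $K$ or on time.

**Proposition 2:** For any model of Section II and any tie rule, if $\beta p_Sq_D<q_S$, then

$$\sup_{k\ge0}\mathbb E\|\hat\pi_k-\pi_k\|_1\le\sup_{k\ge0}\mathbb E\|\hat w_k-w_k\|_1\le e^{-(\alpha-o(1))\Lambda}.$$

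The proof uses three lemmas. The first bounds the mass lost on typical transitions, the second shows that a positive fidelity tends to grow, and the third shows that the filter can recover from zero fidelity.

Fix $\eta\in(0,1)$ and put

$$M=\lfloor(1-\eta)\Lambda\rfloor,\qquad n=\lceil M/\sqrt{\log M}\rceil.$$

A quantity is *negligible* if it is at most $e^{-\alpha M+o(M)}$ uniformly in time. This property survives multiplication by $e^{o(M)}$. We write $e^{-\omega(M)}$ for a bound that decays faster than every exponential in $M$.

Call a transition $(h,Z,h')$ *typical* if the following hold, for an integer constant $C_0$ chosen below:

- $h$ has at most $n$ tracks, total length at most $C_0M$, and at most $M$ measurements;
- all label indices in $h$ and $h'$ are at most $n$;
- $Z$ and each of the preceding $C_0M$ scans have at most $n$ measurements.

Let $\xi_k$ be the $w_{k-1}T$-mass of the atypical transitions. Let $\zeta_k$ be the $\hat w_{k-1}T$-mass of the typical transitions that are discarded.

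**Lemma 1:** $\mathbb E\xi_k$ is negligible, and $\zeta_k\le K^{-\eta+o(1)}=e^{-\omega(M)}$. Also, $\mathbb P(|h^*_k|>n)$ and $\mathbb P(|Z_k|>n)$ are $e^{-\omega(M)}$.

*Proof:* By (1), $\mathbb Ex^{|h_k^*|}\le e^{\lambda_B(x-1)/q_S}$ for $x\ge1$. The same bound holds for $|Z_k|$ with an additional factor $e^{\lambda_C(x-1)}$. Taking $x=n$ gives tails of at most $e^{Cn}n^{-n}=e^{-\omega(M)}$. The largest index born in a scan obeys the same tail bound. A union bound over $C_0M+1$ scans preserves this order.

Let $N_1$ be the total length of $h_k^*$ and $N_2$ its number of measurements. Applying (1) to each birth time gives, for $y\ge1$,

$$\log\mathbb Ey^{N_1}\le\lambda_B\sum_{t\ge1}p_S^{t-1}y^t,\qquad \log\mathbb Ey^{N_2}\le\lambda_B\sum_{t\ge1}p_S^{t-1}(q_D+p_Dy)^t.$$

The first series converges for $y<1/p_S$, and the second for $y<e^\alpha$. Markov's inequality, with $C_0$ large enough, shows that $\mathbb E\xi_k$ is negligible.

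Given the scans, the number of typical pairs $(h,h')$ is at most

$$(C_0Mn+1)^n\;2^{C_0M}\;n^M\;(n+2)^{2n}\le K^{1-\eta+o(1)}.$$

The four factors count the labels of $h$, its detection patterns, its measurements, and its children. Let $\hat p(Z)$ be the total weight of all candidates. A discarded candidate has score at most $\hat p(Z)/K$, so if it is typical its weight is at most $\beta^{-n}\hat p(Z)/K$. Summing, and using $\int\hat p\,\delta Z=1$ and $\beta^{-n}=K^{o(1)}$, gives the bound on $\zeta_k$. ∎

Next, put

$$N=\left\lceil\frac{2n+8}{p_Sp_D}\right\rceil,\qquad \rho=\tfrac12e^{-\lambda_C}w_B(\emptyset)q_S^N=e^{-o(M)}.$$

**Lemma 2:** Condition on $Z_{1:k-1}$, and let $w=w_{k-1}$. Let $v$ be any probability vector on hypotheses, and $v'$ its normalized update after some candidates are discarded. Let $\mathcal G$ be a set of transitions, all with $|h|\le n$ and $|Z|\le n$. Let $\xi=wT(\mathcal G^c)$, and let $\zeta$ be the $vT$-mass of the discarded part of $\mathcal G$. Then, with $\Phi=\Phi(w,v)$,

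$$\mathbb E[\Phi(w_k,v')\mid Z_{1:k-1}]\ge\Phi+\frac\rho4\,\Phi(1-\Phi)-3\xi-2\sqrt\zeta.$$

*Proof:* Let $B=\sqrt\Phi$. Let $\mathcal R$ be the set of retained transitions with $|Z|\le n$, and put $x=vT(\mathcal R^c)$. Define

$$p_Z(h')=\sum_hw(h)T_Z(h,h'),\qquad s_Z(h')=\sum_{h:\,(h,Z,h')\in\mathcal R}v(h)T_Z(h,h').$$

Let $p(Z)$ and $s(Z)$ be their sums over $h'$, and let $J(Z)=\sum_{h'}\sqrt{p_Z(h')s_Z(h')}$. When $s>0$ we have $p\,\Phi(w_k,v')=J^2/s\ge2BJ-B^2s$. When $s=0$ the last expression vanishes. Integrating over $Z$,

$$\mathbb E[\Phi(w_k,v')\mid Z_{1:k-1}]\ge2B\int J\,\delta Z-B^2(1-x).\tag{5}$$

By the Cauchy–Schwarz inequality, each term of $J$ is at least the sum of $\sqrt{w(h)v(h)}\,T_Z(h,h')$ over the corresponding transitions in $\mathcal R$. We improve this at $(Z,h')=(\emptyset,\emptyset)$, which has unit mass in the set integral.

Let $S=\{h:|h|\le N\}$, and let $S'$ consist of those $h\in S$ for which $(h,\emptyset,\emptyset)$ is retained. On $S$ we have $T_\emptyset(h,\emptyset)\ge\rho$. Split off the portion $\rho1_S(h)$ and treat its sum over $h$ as a single term in the Cauchy–Schwarz inequality. The lower bound increases by

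$$\Delta=\rho\Big(\sqrt{w(S)v(S')}-\sum_{h\in S'}\sqrt{w(h)v(h)}\Big)\ge0.$$

The integral of $\sqrt{wv}\,T$ over all transitions is $B$. Over $\mathcal R^c\cap\mathcal G^c$ it is at most $\sqrt{\xi x}$, and over $\mathcal R^c\cap\mathcal G$ it is at most $\sqrt\zeta$. Thus

$$\int J\,\delta Z\ge B+\Delta-\sqrt{\xi x}-\sqrt\zeta.$$

Since $2B\sqrt{\xi x}\le\Phi x/2+2\xi$, the right side of (5) is at least

$$\Phi+\tfrac12\Phi\,(\Delta+x)-2\xi-2\sqrt\zeta.\tag{6}$$

A parent in $S\setminus S'$ sends a fraction at least $\rho$ of its mass to $\mathcal R^c$. A parent outside $S$ produces more than $n$ detections with probability at least $1/2\ge\rho$, by Chebyshev's inequality. Hence $x\ge\rho(1-v(S'))$, and

$$\sqrt{w(S)v(S')}\ge w(S)+v(S')-1\ge1-\xi-x/\rho.$$

It follows that $\Delta+x\ge\rho(1-B)-\xi\ge\rho(1-\Phi)/2-\xi$. Substituting in (6) completes the proof. ∎

The condition $\beta a<q_S$ enters only through the next lemma.

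**Lemma 3:** Suppose $\beta a<q_S$. There are $L=O(\log\log K)$ and $\sigma=e^{-o(M)}$ in $(0,1]$ such that, whatever the state of the filter at time $k$,

$$\mathbb E[\Phi(w_{k+L},\hat w_{k+L})\mid Z_{1:k}]\ge\sigma-\xi_{k+1}.$$

*Proof:* We follow the filter through a run of empty scans. Put $\nu(I)=e^{-\lambda_C}w_B(I)q_D^{|I|}$ and $\nu_*=\max_I\nu(I)$. Since $\sum_I\nu(I)\le1$, there are finitely many maximizers. Call a hypothesis *fresh* if it consists only of undetected newborn tracks whose index set is a maximizer. Let $\varphi$ denote the total filter weight of the fresh hypotheses.

At an empty scan, a candidate has weight $\hat w(h)q_S^{|h|-m}a^m\nu(I)$. As $\beta a<q_S$, the highest-scoring candidates of each parent have fresh children. Their weight and score both equal $\hat w(h)q_S^{|h|}\nu_*$.

*Step 1: one empty scan gives $\varphi\ge K^{-C}$.* A candidate with $m$ missed survivors is outscored by the $2^m-1$ candidates obtained by terminating some of them. If it is retained, then $2^m\le K$, so its weight is at most $\beta^{-\log_2K}$ times the top score. The top score is itself the weight of a retained candidate with a fresh child. Summing over at most $K$ candidates proves the claim.

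*Step 2: if $\hat w$ has mean cardinality $\bar n$, one empty scan gives $\log(1/\varphi)\le C_1(1+\bar n)$.* Let $W$ be the total retained weight. There are at most $K$ parents, so the retained scores sum to at least the sum of the parents' best scores. By Jensen's inequality, $W\ge\nu_*q_S^{\bar n}$.

Let $\mu(h)$ be the share of $W$ contributed by parent $h$. Then $W\mu(h)\le\hat w(h)(q_S+a)^{|h|}$, so

$$\sum_h\mu(h)(q_S+a)^{-|h|}\le1/W.$$

Since $q_S+a<1$, Jensen's inequality gives $\sum_h\mu(h)|h|\le C(1+\bar n)$. Whenever $\mu(h)>0$, a best candidate of $h$ is retained, and its weight is at least $W\mu(h)q_S^{|h|}\nu_*$. Hence $\varphi\ge\nu_*\sum_h\mu(h)q_S^{|h|}$, and one more use of Jensen's inequality proves the claim.

*Step 3: a bounded number of empty scans halves $\log(1/\varphi)$, up to a constant.* Let $y=e^{2C_1}$. Since $q_S/(1-a)<1$, we can fix $l$ with $q_S/(1-a)+ya^l\le1$. Start with fresh weight $\varphi>0$ and run $l$ empty scans without normalizing. Call the resulting weights $u_0,\dots,u_l$.

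Put $V_t=\max_hu_t(h)q_S^{|h|}$, so that $V_0\ge c\varphi$. The first-ranked candidate at the next scan has weight $\nu_*V_t$ and a fresh child. Therefore $V_{t+1}\ge cV_t$, and $\sum_hu_l(h)\ge c^{l+1}\varphi$.

Truncation only removes weight, so $\sum_hu_l(h)y^{|h|}$ is bounded by its untruncated value. In that value, each initial track contributes a factor of at most $q_S/(1-a)+ya^l\le1$. By (1), the births of each scan contribute at most $e^{\lambda_By}$.

After normalization, the mean of $y^{|h|}$ is thus at most $C/\varphi$, which gives $\bar n\le\log(C/\varphi)/(2C_1)$. By Step 2, one further empty scan leaves a fresh weight $\varphi'$ with

$$\log(1/\varphi')\le\tfrac12\log(1/\varphi)+C.$$

*Conclusion.* By Steps 1 and 3, there is a deterministic $L=O(\log\log K)$ such that $L$ empty scans leave weight at least $c$ on some fresh hypothesis $h^\circ$, determined by $Z_{1:k}$. If $|h_k^*|\le n$, then with conditional probability at least $q_S^n\nu(\emptyset)^L$ these scans are empty and $h_{k+L}^*=h^\circ$. By (3),

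$$\mathbb E[\Phi(w_{k+L},\hat w_{k+L})\mid Z_{1:k}]\ge\mathbb E[\hat w_{k+L}(h^*_{k+L})\mid Z_{1:k}]\ge c\,q_S^n\nu(\emptyset)^L(1-\xi_{k+1}).$$

Take $\sigma=c\,q_S^n\nu(\emptyset)^L$. ∎

*Proof of Proposition 2:* Put $e_k=1-\Phi(w_k,\hat w_k)$ and $r_k=3\xi_k+2\sqrt{\zeta_k}$. We claim that

$$\mathbb E[e_{k+L}\mid Z_{1:k}]\le\Big(1-\frac{\rho\sigma}8\Big)e_k+\sum_{t=k+1}^{k+L}\mathbb E[r_t\mid Z_{1:k}].$$

If $1-e_k\ge\sigma/2$, apply Lemma 2 at each of the $L$ scans, with $\mathcal G$ the typical transitions, and keep the gain at the first. Otherwise, Lemma 3 bounds the left side by $e_k-\sigma/2+\xi_{k+1}$, which also suffices. Since $e_0=0$, Lemma 2 gives $\mathbb Ee_k\le L\sup_t\mathbb Er_t$ for $k<L$. Therefore

$$\sup_k\mathbb Ee_k\le\frac{8L}{\rho\sigma}\sup_t\mathbb Er_t,\tag{7}$$

which is negligible by Lemma 1.

Applying (3) directly to (7) would halve the exponent, so we use an intermediate filter. Fix $k$, and put $t_0=\lceil M^2/\rho\rceil=e^{o(M)}$ and $s=\max(k-t_0,0)$. Let $v_t$ follow the untruncated recursion (2) from $v_s=\hat w_s$.

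*Comparison of $v_k$ with $w_k$.* They coincide if $s=0$. Otherwise put $e'_t=1-\Phi(w_t,v_t)$, and apply Lemma 2 with $\mathcal G=\{|h|\le n,\ |Z|\le n\}$. Now $\zeta=0$ and $\mathbb E\xi=e^{-\omega(M)}$. Let $\tau$ be the first $t\ge s$ with $e_t'>1/2$. Optional stopping gives

$$\mathbb P(\tau\le k)\le2\,\mathbb Ee_s+e^{-\omega(M)}.$$

Before $\tau$, each step contracts by $1-\rho/8$, so

$$\mathbb E[e'_k1_{\{\tau>k\}}]\le e^{-\rho t_0/8}+e^{-\omega(M)}=e^{-\omega(M)}.$$

Use the bound 2 on $\{\tau\le k\}$ and (3) on its complement. By (7), $\mathbb E\|w_k-v_k\|_1$ is negligible.

*Comparison of $v_k$ with $\hat w_k$.* Condition on $Z_{1:s}$. Let $P$ and $\hat P$ be the laws of the hypotheses and scans up to time $k$, generated by $T$ from $w_s$ and $\hat w_s$ respectively. Their fidelity is $1-e_s$. Let $\mathcal D$ be the event that the truncated filter, run on these scans, discards some transition of the path. Put $\chi=\hat P(\mathcal D\mid Z_{s+1:k})$, with $\chi=1$ where the scans have zero $\hat P$-density.

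When $\chi<1$, $v_k$ is the $\hat P$-law of the final hypothesis given the scans, and $\hat w_k$ is its law given the scans and $\mathcal D^c$. Hence $\|v_k-\hat w_k\|_1\le2\chi$ in all cases. Using (4) twice,

$$\int\chi\,dP\le2\hat P(\mathcal D)+4e_s\le4P(\mathcal D)+12e_s.$$

Applying (4) to $w_{t-1}T$ and $\hat w_{t-1}T$ shows that, given $Z_{1:t-1}$, the true transition at time $t$ is discarded with probability at most $\xi_t+2\zeta_t+4e_{t-1}$. Summing over at most $t_0$ scans, Lemma 1 and (7) show that $\mathbb E\|v_k-\hat w_k\|_1$ is negligible.

Thus $\sup_k\mathbb E\|\hat w_k-w_k\|_1\le e^{-\alpha(1-\eta)\Lambda+o(\Lambda)}$ for every $\eta\in(0,1)$. ∎

### C. Sharpness of the Exponent

**Definition:** A *linear Gaussian kinematic model* has $f(\cdot|x)=\mathcal N(Fx,Q)$ and $g(\cdot|x)=\mathcal N(Hx,R)$, where $R$ is positive definite, $F$ has spectral radius at most 1, and $(F,Q^{1/2})$ is controllable. Its birth density $b$ is a finite mixture of nonsingular Gaussians.

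**Proposition 3:** For a linear Gaussian kinematic model with labeled Poisson birth, any $\beta\in(0,1]$ and any tie rule,

$$\sup_k\mathbb E\|\hat\pi_k-\pi_k\|_1\ge e^{-(\alpha+o(1))\Lambda}.$$

Moreover, if $\mathcal H_k$ is any set of at most $K$ hypotheses chosen from $Z_{1:k}$, then $\sup_k\mathbb P(h_k^*\notin\mathcal H_k)\ge e^{-(\alpha+o(1))\Lambda}$.

We construct measurements with two comparably likely explanations: one long-lived crowd of targets, or two successive crowds. The budget can represent the second explanation but not the first.

*Proof:* Fix $\eta\in(0,1)$. For an integer $j$, put $A=\lceil\log^2j\rceil$ and $k=2A+n_x$, and let $D/2$ be a mode of the binomial distribution with parameters $jA$ and $1-a$. Choose $j$ so that $D=(1+\eta+o(1))\Lambda$. Then

$$D\sim(1-a)jk,\qquad \log j\sim\log D\sim\log\log K,\qquad j\log j+k^2=o(D).$$

Give every live target a potential measurement at each scan, whether or not it is detected. The powers of $F$ grow at most polynomially. So there is a centered ball of radius $A^{O(1)}$ that contains all potential measurements of a given target up to time $k$, except with probability $e^{-A}$.

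Let $\mathcal Z$ be the set of records $Z_{1:k}$ with exactly $D$ measurements, all in this ball. Let $p$ be the density of the record. Let $\mathcal E$ be the event that at least $j$ labels born at time 1 are alive at time $k$. This event is determined by the labeled state at time $k$.

*Step 1: two explanations.* In both of the following events there is no clutter and there are no other births. There are $D/2$ detections in the first $A$ scans, $D/2$ in the last $A$, and none in between.

- $\Omega_1$: $j$ targets are born at time 1 and live until time $k$.
- $\Omega_2$: $j$ targets are born at time 1 and live exactly $A$ scans. Another $j$ are born at time $A+n_x+1$ and live until time $k$.

Let $p_i$ be the joint density of the record and $\Omega_i$. We show that

$$\int_{\mathcal Z}\min(p_1,p_2)\ge e^{-\alpha D-o(D)}.\tag{8}$$

The density $b$ dominates a constant multiple of a centered Gaussian. From that Gaussian, the state at time $A$ is centered with covariance of norm $A^{O(1)}$. So a target lies in the unit ball at time $A$ with probability at least $A^{-C}$. By controllability, its state at time $A+n_x+1$ then has a density bounded below on the unit ball. The density $b$ is also bounded below there.

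Consider the potential measurements in the two blocks of $A$ scans. Their law for one long-lived target, and their law for two successive targets, therefore dominate a common measure of mass $A^{-O(1)}$. Restricting the measurements to the large ball removes at most $e^{-A}$ of this mass. For $j$ independent targets, or pairs of targets matched by index, the common mass is at least $A^{-O(j)}=e^{-o(D)}$.

In either event, the births, deaths, absence of clutter and a specified detection pattern have probability at least $e^{-o(D)}(p_Sp_D)^Da^{2jA-D}$. Since $p_Sp_D=e^{-\alpha}(1-a)$, the sum over patterns is at least

$$e^{-\alpha D-o(D)}\left[\binom{jA}{D/2}(1-a)^{D/2}a^{jA-D/2}\right]^2.$$

The bracket is at least $1/(jA+1)$, which proves (8).

*Step 2: the second explanation is retained.* Let $u_t(h)$ be the truncated weights computed without normalization. No restart occurs, since births can explain any scan. Thus $u_t(h)$ is the joint density of $Z_{1:t}$ and the event that $h_t^*=h$ with no true transition discarded so far.

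A discarded candidate with at most $j$ missed survivors has unnormalized weight at most $\beta^{-j}p(Z_{1:t})/K$. Given the scans, at most $2^{jA}j^{D/2}=K^{(1+\eta)/2+o(1)}$ transitions at time $t$ are compatible with $\Omega_2$. Summing over the time of the first discard,

$$\mathbb P(\Omega_2,\ \text{some true transition is discarded})\le k\beta^{-j}K^{-(1-\eta)/2+o(1)}=e^{-\omega(D)}.$$

Put $u=\sum_hu_k(h)$ and $p_0=1_{\mathcal Z}\min(p_1,u)$. Then (8) gives

$$\int p_0\ge e^{-\alpha D-o(D)}.\tag{9}$$

*Step 3: two large deviation bounds.* Let $Y$ be the total number of measurements up to time $k$. Since $p_S(q_D+p_De^\alpha)=1$, the number of detections of one target has exponential moment at most $k/p_S$ at parameter $\alpha$. The Poisson generating function then gives $\mathbb Ee^{\alpha Y}\le e^{O(k^2)}$. Hence

$$\int_{\mathcal Z}p\le e^{-\alpha D+o(D)}.\tag{10}$$

Call a hypothesis *long* if it contains at least $(1-\eta/2)D$ measurements. The targets born at time 1 and alive at time $k$ form a Poisson family independent of the rest. Let $Y'$ count their detections. For $\theta>0$,

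$$\mathbb E[e^{\alpha Y-\theta Y'}1_{\mathcal E}]\le e^{O(k^2)}\sum_{i\ge j}\frac{y^i}{i!},\qquad y=\frac{\lambda_B}{p_S}\big(a+(1-a)e^{-\theta}\big)^k.$$

The sum is at most $y^je^y\le\exp(-(1-e^{-\theta})D+o(D))$. If $h_k^*$ is not long, then $Y'<(1-\eta/2)D$. Choose $\theta$ so small that $\theta(1-\eta/2)<1-e^{-\theta}$. For large $K$, Markov's inequality gives

$$\mathbb P(\mathcal Z,\ \mathcal E,\ h_k^*\text{ not long})\le e^{-(\alpha+c)D}.\tag{11}$$

*Step 4: long hypotheses do not fit in the budget.* Given births, deaths and detections, different targets and the clutter generate measurements independently. So $w_k(h)$ is the product of the marginal densities of the measurement sequences of its tracks, times a factor that depends only on the labels, the detection patterns and the unused measurements.

Each such marginal is a Gaussian mixture, with means of norm $A^{O(1)}$ and covariances bounded below by a fixed multiple of the identity. Its logarithm is therefore $A^{O(1)}$-Lipschitz while the measurements stay in the ball. Divide the ball into $A^{O(1)}$ cells, so small that moving all measurements of a track within their cells changes this logarithm by at most 1.

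Fix a record in $\mathcal Z$, and permute the measurements used by $h$ within each scan and cell. This partitions the hypotheses into orbits. At most $D$ tracks contain a measurement, so weights in one orbit differ by a factor of at most $e^D$. Tracks are labeled, so distinct permutations give distinct hypotheses. If $h$ is long and uses $D'$ measurements, the multinomial theorem shows that its orbit has size at least

$$D'!\,A^{-O(D')}\ge K^{(1-\eta/2)(1+\eta)-o(1)}\ge K^{1+c}.$$

Any $K$ hypotheses thus carry at most a fraction $e^DK^{-c}$ of the weight of such an orbit. Consequently

$$\mathbb P(\mathcal Z,\ h_k^*\text{ long},\ h_k^*\in\mathcal H_k)=e^{-\omega(D)}.\tag{12}$$

On $\Omega_1$ the true hypothesis is long. By (8) and (12), $\mathbb P(h_k^*\notin\mathcal H_k)\ge e^{-\alpha D-o(D)}$.

*Step 5: the filtering distribution is affected.* Take $\mathcal H_k$ to be the support of $\hat w_k$. Let $p_3$ be the joint density of the record and $\mathcal E\cap\{h_k^*\in\mathcal H_k\}$. By (11) and (12), $\int_{\mathcal Z}p_3\le e^{-(\alpha+c_1)D}$ for some $c_1>0$ and all large $K$. Wherever $p_0>0$,

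$$\pi_k(\mathcal E)\ge\frac{p_1}{p}\ge\frac{p_0}p,\qquad \hat\pi_k(\mathcal E)\le\frac{p_3}u\le\frac{p_3}{p_0}.$$

By (9), (10) and the bound on $p_3$, the records with $p>e^{c_1D/3}p_0$ or $p_3>e^{-c_1D/2}p_0$ carry a vanishing fraction of $\int p_0$. On the remaining records,

$$p\,\big(\pi_k(\mathcal E)-\hat\pi_k(\mathcal E)\big)\ge(1-e^{-c_1D/6})\,p_0.$$

Integrating gives $\mathbb E\|\hat\pi_k-\pi_k\|_1\ge e^{-\alpha D-o(D)}$. Since $\eta$ is arbitrary, both claims follow. ∎

*Remark:* Under the assumptions of Proposition 3, if $\beta p_Sq_D<q_S$, Propositions 2 and 3 give

$$\sup_k\mathbb E\|\hat\pi_k-\pi_k\|_1=\exp\left(-(\alpha+o(1))\frac{\log K}{\log\log K}\right).$$

The budget needed for time-uniform accuracy $\varepsilon\to0$ is therefore

$$K=\exp\big((\alpha^{-1}+o(1))\log(1/\varepsilon)\log\log(1/\varepsilon)\big).$$

It is independent of the horizon, but exceeds every power of $1/\varepsilon$. The constant $\alpha$ does not depend on the birth rate, the clutter or the noise covariances.

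## V. DEMONSTRATION

Consider the model of [1, Sec. V]. It has constant velocity dynamics, Gaussian position measurements, labeled Poisson birth from four Gaussian components, and uniform clutter on a square. The dynamics are controllable and all eigenvalues of $F$ equal 1. The structural assumptions of all three propositions therefore hold. With $p_S=0.99$ and $p_D=0.98$,

$$p_Sq_D=0.0198>0.01=q_S.$$

By Proposition 1, ordinary ranked truncation with indices consulted last diverges on this model for every $K$. At the budget $K=100$ used in [1], one first-ranked child with five detected newborn tracks suffices to lock the filter, since $5!>100$. No track is ever terminated afterwards.

Now take $\beta=1/2$, so that $\beta p_Sq_D=0.0099<0.01$. The filter then converges to the Bayes filter uniformly in time, with the exact exponent

$$\alpha=\log(0.9802/0.9702)\approx0.01025.$$

These statements are asymptotic. They do not estimate the time to divergence or the error at $K=100$, and they do not conflict with the good finite-horizon performance reported in [1]. The implementation in [1] also truncates prediction and update separately and divides the budget among parents. We have not analyzed that variant.

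## VI. CONCLUSION

For constant survival and detection probabilities, a fixed number of GLMB components approximates the Bayes multi-target filter to any prescribed mean accuracy at all times, provided that duplicates are merged and the ranking prefers a death to a missed detection. For linear Gaussian kinematic models with labeled Poisson birth, we have determined the error exponent exactly. When these models have clutter confined to a bounded region and indices are consulted last, the opposite preference causes divergence at every budget.

We have not treated the boundary case $\beta p_Sq_D=q_S$ or state-dependent survival and detection probabilities. For multi-Bernoulli birth we have proved the convergence result only.
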